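\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\hold}{\mathcal{H}_h}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_{+}}
\newcommand{\va}{\vc{\alpha}}
\newcommand{\vaopt}{\vc{\alpha}^{\mathrm{opt}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dx}{x_{\dd}}
\newcommand{\dy}{y_{\dd}}

\begin{document}
\title[Convergence of the Sampled-Data Filtered-$x$ Algorithm]
{A Short Convergence Proof for the Sampled-Data Filtered-$x$ Algorithm
with Re-evaluated Error}
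\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence of the sampled-data filtered-$x$ algorithm to the Wiener
solution was derived by Nagahara, Hamaguchi and Yamamoto from the stability
theory of slowly varying systems. However, the matrices of the recursion
tend to a strict contraction, and so this theory is not needed.
In this article, we prove their theorem by one scalar inequality, without
the slow-variation hypothesis. We assume only square integrable signals,
a nonsingular correlation matrix, and their bound on the step size.
The recursion is the one analyzed in their proof, in which the past error
is re-evaluated with the current coefficients. An example shows that the
conclusion can fail if the recorded error is accumulated instead.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
An \emph{active noise control} system measures an incoming noise, passes it
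through a digital filter, and drives a loudspeaker so that the two sounds
cancel~\cite{EllNel93}. The filter is commonly tuned by the
\emph{filtered-$x$ algorithm}~\cite{Mor80}, which correlates the residual
error with the noise filtered by a model of the path from the loudspeaker to
the error microphone. The acoustic paths act in continuous time, and a design
that looks only at the samples of the error misses what happens between them.

For this reason, Nagahara, Hamaguchi and Yamamoto~\cite{NHY} take the energy
of the continuous-time error as the cost. With the lifting technique of
sampled-data control~\cite{CheFra,Yam94}, they obtain a Wiener solution,
a steepest descent algorithm, and a causal algorithm of LMS (least mean
square) type. Their main theorem~\cite[Theorem~8]{NHY} says that the
LMS-type algorithm converges to the Wiener solution under three conditions:
the running correlation matrices $\Phi[n]$ are bounded, the step size $\mu$
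obeys an eigenvalue bound, and $\mu\Phi[n]$ varies slowly.

The proof in~\cite{NHY}, which is the only earlier one known to us, has two
stages. First, the homogeneous recursion is shown to be uniformly
exponentially stable by quoting a theorem on slowly varying
systems~\cite[Theorem~24.8]{Rug}. Theorems of this kind (see
also~\cite{Des70}) are usually proved by solving a Lyapunov equation at each
frozen time and estimating how its solution changes from step to step.
Second, one uses the fact that a uniformly exponentially stable system turns
a vanishing input into a vanishing state.

This article replaces both stages by a single estimate. The key point is that
the matrices $I-\mu\Phi[n]$ \emph{converge}, and that their limit is
\emph{symmetric} with eigenvalues in $(-1,1)$. Hence all but finitely many of
them contract the Euclidean norm by a common factor. The resulting proof takes
a few lines and quotes no stability theorem. It uses the first two conditions
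and the nonsingularity that defines the Wiener solution, but not slow
variation. The exponential stability lemma of~\cite{NHY} follows as a
by-product.

The tools are not new. The error variables are those of~\cite{NHY}.
Iteration of maps that approach a contraction is a classical subject of
numerical analysis~\cite[Sec.~12.2]{OrtRhe}. The scalar inequality is standard
in optimization~\cite[Sec.~2.2]{Pol}; see~\cite{FraGra} for a survey
and~\cite{MasOll} for an instance of the form used here. Our contribution is
to observe that these elementary steps, which we write out in full, give the
whole theorem.

One point in the statement needs care. The update integrates the error over
the whole past. The proof in~\cite{NHY} treats this error as re-evaluated with
the current coefficients, and we prove the theorem for the same recursion.
The implementation formula~\cite[Eq.~(13)]{NHY} accumulates the recorded error
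instead. That is a different recursion, and we show that it can diverge under
all three conditions.

Section~\ref{sec:problem} fixes the model and the assumptions.
Section~\ref{sec:algorithm} recalls the Wiener solution and the steepest
descent algorithm, and then proves the main result, Theorem~\ref{thm:LMS}.
Section~\ref{sec:implementation} explains how to run the recursion from
measured signals. Section~\ref{sec:example} contains the example of
divergence, and Section~\ref{sec:conclusion} gives a summary.

\subsection*{Notation}
\begin{description}
\item[$\Zp$] the integers $0,1,2,\ldots$.
\item[$L^2$] the real square integrable functions on $[0,\infty)$, extended by
zero to $t<0$.
\item[$\|\cdot\|$] the Euclidean norm and the induced matrix norm. For a
symmetric matrix, it equals the largest absolute value of an eigenvalue.
\item[$\lambda_{\max}(M)$] the largest eigenvalue of a symmetric matrix $M$.
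\end{description}

\section{Problem Formulation}
\label{sec:problem}
We use the model of~\cite{NHY}. The primary path $P(s)$ and the secondary path
$F(s)$ are proper, stable, and initially at rest, and $F(s)$ is known.
The noise $x\in L^2$ produces the disturbance $d=Px$. Its samples
$\dx[n]=x(nh)$, taken with period $h>0$, enter the filter
\[
 K(z)=\sum_{k=0}^{N-1}\alpha_kz^{-k},\qquad
 \va:=[\alpha_0,\ldots,\alpha_{N-1}]^\top,
\]
whose output is $\dy$. The zero-order hold $\hold$ keeps the value $\dy[n]$ on
$[nh,(n+1)h)$. The canceling sound is $w=F\hold\dy$, and the error is $e=d-w$.

Define the filtered noise and the vector of its delays by
\[
 u:=F\hold\dx,\qquad
 \vc{u}(t):=\bigl[u(t),u(t-h),\ldots,u(t-(N-1)h)\bigr]^\top.
\]
The map $F\hold$ is linear, and a delay of its input by one sample delays its
output by $h$. Thus a constant coefficient vector $\va$ gives the error
\[
 e_{\va}(t)=d(t)-\vc{u}(t)^\top\va.
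\]

\begin{problem}
Generate causally a sequence $\{\va[n]\}$ that tends to the minimizer of
\[
 J(\va):=\int_0^\infty e_{\va}(t)^2\,\dd t.
\]
\end{problem}

The following assumption is in force throughout Section~\ref{sec:algorithm}.

\begin{assumption}
\label{ass:main}
The signals $d$ and $u$ belong to $L^2$, so that the integrals
\[
 \Phi:=\int_0^\infty\vc{u}(t)\vc{u}(t)^\top\dd t,\qquad
 \vc{\beta}:=\int_0^\infty d(t)\vc{u}(t)\,\dd t
\]
converge absolutely, and the matrix $\Phi$ is nonsingular.
\end{assumption}

This adds nothing to the hypotheses of~\cite{NHY}. We have $d\in L^2$ because
$P$ is proper and stable. The other two requirements say that $\Phi$ is finite
and invertible, which is needed there to define the Wiener solution.

\section{Sampled-Data Filtered-$x$ Algorithm}
\label{sec:algorithm}
The first two subsections recall, with proofs, the two preliminary theorems
of~\cite{NHY}. The third proves the main theorem and does not depend on the
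second.

\subsection{Wiener Solution}
We begin by identifying the limit to be reached.

\begin{theorem}[Wiener solution; {\cite[Theorem~4]{NHY}}]
\label{thm:wiener}
Under Assumption~\ref{ass:main}, the matrix $\Phi$ is symmetric and positive
definite, $\nabla J(\va)=2(\Phi\va-\vc{\beta})$, and the unique minimizer of
$J$ is $\vaopt:=\Phi^{-1}\vc{\beta}$.
\end{theorem}
\noindent{\bf Proof:}
The matrix $\Phi$ is symmetric and nonsingular, and
$\vc{v}^\top\Phi\vc{v}=\int_0^\infty(\vc{v}^\top\vc{u})^2\dd t\geq0$ for all
$\vc{v}\in\Real^N$. Hence it is positive definite. The rest follows from
\[
 J(\va)=J(\vc{0})-2\vc{\beta}^\top\va+\va^\top\Phi\va
 =J(\vaopt)+(\va-\vaopt)^\top\Phi(\va-\vaopt).
\]
\hfill$\square$

\subsection{Steepest Descent Algorithm}
When $\Phi$ and $\vc{\beta}$ are given in advance, one can use the steepest
descent (SD) iteration
\begin{equation}
 \va[n+1]=\va[n]+\mu\bigl(\vc{\beta}-\Phi\va[n]\bigr),\quad n\in\Zp.
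 \label{eq:SD}
\end{equation}
To bound its step size, write $\hat{u}$ for the Fourier transform of $u$ and
put
\[
 S(\jj\omega):=\frac1h\sum_{n=-\infty}^{\infty}
 \bigl|\hat{u}(\jj\omega+2\pi\jj n/h)\bigr|^2,\qquad
 \|S\|_\infty:=\operatorname*{ess\,sup}_{|\omega|<\pi/h}S(\jj\omega).
\]

\begin{lemma}
\label{lem:S}
If $u$ is a nonzero element of $L^2$, then every eigenvalue $\lambda$ of $\Phi$
satisfies $0<\lambda\leq\|S\|_\infty$.
\end{lemma}
\noindent{\bf Proof:} This is shown in Appendix~\ref{app:S}.\hfill$\square$

\medskip
In particular, the nonsingularity in Assumption~\ref{ass:main} excludes only
the case $u=0$.

\begin{theorem}[Convergence of SD algorithm; {\cite[Theorem~6]{NHY}}]
\label{thm:SD}
Under Assumption~\ref{ass:main}, if $0<\mu<2/\|S\|_\infty$, then every solution
of \eqref{eq:SD} tends to $\vaopt$.
\end{theorem}
\noindent{\bf Proof:}
We have $\va[n]-\vaopt=(I-\mu\Phi)^n(\va[0]-\vaopt)$, and $\|I-\mu\Phi\|<1$ by
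Lemma~\ref{lem:S}.\hfill$\square$

\subsection{LMS-type Algorithm}
At time $nh$, only the truncated integrals
\[
 \Phi[n]:=\int_0^{nh}\vc{u}(t)\vc{u}(t)^\top\dd t,\qquad
 \vc{\beta}[n]:=\int_0^{nh}d(t)\vc{u}(t)\,\dd t
\]
are available. The LMS-type algorithm is
\begin{equation}
 \begin{split}
 \va[n+1]&=\va[n]+\mu\vc{\delta}[n],\quad n\in\Zp,\\
 \vc{\delta}[n]&:=\int_0^{nh}e_{\va[n]}(t)\vc{u}(t)\,\dd t
 =\vc{\beta}[n]-\Phi[n]\va[n].
 \end{split}
 \label{eq:LMS}
\end{equation}
This is the recursion analyzed in the proof of~\cite[Theorem~8]{NHY}, and its
homogeneous part is~\cite[Eq.~(14)]{NHY}. The three conditions imposed there
are:
\begin{enumerate}
\item[(C1)] $\sup_n\|\Phi[n]\|<\infty$;
\item[(C2)] $0<\mu<2/\Lambda$, where $\Lambda:=\sup_n\lambda_{\max}(\Phi[n])$;
\item[(C3)] $\mu\|\Phi[n]-\Phi[n-1]\|\leq\epsilon$ for all $n\geq1$, with
$\epsilon>0$ sufficiently small.
\end{enumerate}
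In~\cite{NHY}, $\Lambda$ is written as a maximum; we do not require it to be
attained. Condition (C1) is the same as $u\in L^2$, since
\[
 \int_0^{nh}u(t)^2\dd t\leq\|\Phi[n]\|\leq\operatorname{tr}\Phi[n]
 \leq N\int_0^{nh}u(t)^2\dd t.
\]
The next theorem is therefore \cite[Theorem~8]{NHY} with (C3) deleted.

\begin{theorem}[Convergence of LMS algorithm]
\label{thm:LMS}
Under Assumption~\ref{ass:main} and {\rm(C2)}, the sequence defined by
\eqref{eq:LMS} tends to $\vaopt$ for every $\va[0]\in\Real^N$.
\end{theorem}
\noindent{\bf Proof:}
Since $\Phi[n]\to\Phi$, the eigenvalues of the positive definite matrix $\Phi$
lie in $(0,\Lambda]$. By (C2), those of the symmetric matrix $I-\mu\Phi$ lie in
$(-1,1)$, so we can fix $r$ with $\|I-\mu\Phi\|<r<1$.
For $\vc{c}[n]:=\va[n]-\vaopt$, the recursion \eqref{eq:LMS} reads
\[
 \vc{c}[n+1]=(I-\mu\Phi[n])\vc{c}[n]+\mu\vc{q}[n],\qquad
 \vc{q}[n]:=\vc{\beta}[n]-\Phi[n]\vaopt,
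\]
and $\vc{q}[n]\to\vc{\beta}-\Phi\vaopt=\vc{0}$. Given $\eta>0$, we may thus
choose $m$ such that
\begin{equation}
 \|I-\mu\Phi[n]\|\leq r,\qquad \mu\|\vc{q}[n]\|\leq(1-r)\eta,\qquad n\geq m.
 \label{eq:eventually}
\end{equation}
The triangle inequality now gives
\[
 \|\vc{c}[n+1]\|-\eta\leq r\bigl(\|\vc{c}[n]\|-\eta\bigr),\qquad n\geq m,
\]
and hence $\|\vc{c}[n]\|\leq\eta+r^{n-m}\|\vc{c}[m]\|$ for $n\geq m$.
As $r<1$ and $\eta$ is arbitrary, $\vc{c}[n]\to\vc{0}$.\hfill$\square$

\medskip
The proof did not pass through the uniform exponential stability asserted
in~\cite[Lemma~7]{NHY}. That property also holds without (C3).

\begin{corollary}[Uniform exponential stability]
\label{cor:UES}
Under Assumption~\ref{ass:main} and {\rm(C2)}, there are $r\in(0,1)$ and
$m\in\Zp$ such that every solution of $\vc{v}[n+1]=(I-\mu\Phi[n])\vc{v}[n]$,
started at any $n_0\in\Zp$, satisfies
\[
 \|\vc{v}[n]\|\leq r^{-m}\,r^{n-n_0}\|\vc{v}[n_0]\|,\qquad n\geq n_0.
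\]
\end{corollary}
\noindent{\bf Proof:}
Take $r$ and $m$ from \eqref{eq:eventually} with $\eta=1$. Each factor
$I-\mu\Phi[k]$ has norm at most $1$, because $\Phi[k]$ is symmetric with
eigenvalues in $[0,\Lambda]$. All but at most $m$ of the factors have norm at
most $r$.\hfill$\square$

\section{Implementation Method}
\label{sec:implementation}
The recursion \eqref{eq:LMS} involves the disturbance $d$, while the microphone
records the error $e$ of the running, time-varying filter. However,
$w=F\hold\dy$ can be computed from the known path $F$ and the filter output,
and $d=e+w$. Recovering the disturbance in this way is the idea of the modified
filtered-$x$ algorithm~\cite{Bja92}; see also~\cite{RupSay98}. Starting from
$\Phi[0]=0$ and $\vc{\beta}[0]=\vc{0}$, we have
\[
 \begin{split}
 \Phi[n+1]&=\Phi[n]+\int_{nh}^{(n+1)h}\vc{u}(t)\vc{u}(t)^\top\dd t,\\
 \vc{\beta}[n+1]&=\vc{\beta}[n]
   +\int_{nh}^{(n+1)h}\bigl(e(t)+w(t)\bigr)\vc{u}(t)\,\dd t.
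 \end{split}
\]
Thus \eqref{eq:LMS} is causal and needs no model of $P$, at the cost of storing
an $N\times N$ matrix. Like \cite[Theorem~8]{NHY}, Theorem~\ref{thm:LMS}
concerns the exact values of the integrals.

The formula \cite[Eq.~(13)]{NHY}, applied to the recorded error, gives instead
the scheme
\begin{equation}
 \begin{split}
 \va[n+1]&=\va[n]+\mu\int_0^{nh}e(t)\vc{u}(t)\,\dd t,\\
 e&=d-F\hold\dy,\qquad \dy[n]=\sum_{k=0}^{N-1}\alpha_k[n]\dx[n-k].
 \end{split}
 \label{eq:recorded}
\end{equation}
Here an error made with old coefficients remains in every later update, even
after the coefficients have been corrected.

\section{Example}
\label{sec:example}
In this section, we show that \eqref{eq:LMS} cannot be replaced by
\eqref{eq:recorded} in the convergence theorem, even if (C3) is restored. Let
$h=1$, $N=1$, and
\begin{equation}
 P(s)=F(s)=\frac1{s+1},\qquad
 x(t)=\begin{cases}
 1,&0\leq t<1,\\ -\e^{-1},&1\leq t<2,\\ 0,&\text{otherwise}.
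 \end{cases}
 \label{eq:example}
\end{equation}

\begin{proposition}[Divergence with recorded error]
\label{prop:example}
The system \eqref{eq:example} satisfies Assumption~\ref{ass:main}, and its
Wiener solution is $1$. For any $\epsilon>0$, conditions {\rm(C1)--(C3)} hold
whenever $0<\mu\Phi<\min\{2,\epsilon\}$. Nevertheless, for every $\mu>0$, the
scheme \eqref{eq:recorded} with $\alpha[0]=0$ gives $\alpha[n]\to\infty$.
\end{proposition}
\noindent{\bf Proof:}
Since $\hold\dx=x$ and $P=F$, we have $d=u$. Solving $\dot{u}=-u+x$ with
$u(0)=0$ gives
\[
 u(t)=\begin{cases}
 1-\e^{-t},&0\leq t<1,\\ \e^{1-t}-\e^{-1},&1\leq t<2,\\ 0,&t\geq2.
 \end{cases}
\]
Hence $0<\Phi=\beta<\infty$, and $0=\Phi[0]<\Phi[1]<\Phi[n]=\Phi$ for $n\geq2$.
This proves the first two assertions.

In \eqref{eq:recorded}, the integral is zero for $n=0$, so
$\alpha[1]=\alpha[0]=0$. Also $\dx[n]=0$ for $n\geq2$. It follows that
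$\dy[n]=\alpha[n]\dx[n]=0$ for all $n$, and so $e=d=u$. Therefore
$\alpha[n+1]-\alpha[n]=\mu\Phi>0$ for all $n\geq2$.\hfill$\square$

\medskip
For the same system, \eqref{eq:LMS} gives
$\alpha[n+1]-1=(1-\mu\Phi)(\alpha[n]-1)$ for $n\geq2$. It converges to $1$
throughout the range $0<\mu<2/\Phi$, in agreement with Theorem~\ref{thm:LMS}.

\section{Conclusion}
\label{sec:conclusion}
We have given a direct proof that the sampled-data filtered-$x$ recursion
\eqref{eq:LMS} converges to the Wiener solution when the signals are square
integrable, $\Phi$ is nonsingular, and $0<\mu<2/\Lambda$. The recursion is
eventually a contraction in the Euclidean norm, so neither the slow-variation
hypothesis nor the associated stability theory is required. The example shows
that the result does not extend to the scheme that accumulates the recorded
error.

\appendix
\section{Proof of Lemma \ref{lem:S}}
\label{app:S}
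The upper bound is \cite[Lemma~5]{NHY}, and we condense the computation given
there. For a unit vector $\vc{v}\in\Real^N$, put
$\hat{v}(\jj\omega):=\sum_{k=0}^{N-1}v_k\e^{-\jj\omega kh}$. The Fourier
transform of $\vc{v}^\top\vc{u}$ is $\hat{v}\hat{u}$, and $|\hat{v}|^2$ has
period $2\pi/h$ and mean value $1$. Plancherel's theorem yields
\[
 \vc{v}^\top\Phi\vc{v}
 =\frac1{2\pi}\int_{-\infty}^{\infty}|\hat{v}|^2|\hat{u}|^2\dd\omega
 =\frac{h}{2\pi}\int_{-\pi/h}^{\pi/h}|\hat{v}|^2S\,\dd\omega
 \leq\|S\|_\infty.
\]
The nonzero trigonometric polynomial $\hat{v}$ has only isolated zeros, and
$\hat{u}$ is nonzero on a set of positive measure. Hence the first integral is
positive.

\end{document}
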